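# On the complexity of Gibbs averages: The case of non-negative spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complexity of computing exactly the average of a vertex-edge observable, such as the magnetization or the energy, in a spin system with non-negative rational weights. A. Sinclair and P. Srivastava, and later L. Schulman together with them, proved hardness for particular two-spin systems. Our main result covers every such system and observable, with any number of spins. Either the average on a connected graph is determined by the degrees at the ends of its edges, together with the bipartition if there is one, and then it is computable in polynomial time, or it is #P-hard. The proof follows the approach of N. Labai and J. A. Makowsky to learning partition functions: we fit a hypothesis to value queries by linear algebra, and interpret it in the idempotent basis of a graph algebra. The same method classifies variances for connected non-bipartite systems without proportional rows.

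## 1 Introduction

A *spin system* is a weighted graph $H=H(\alpha,\beta)$ on a finite set $V$ of spins, with vertex weights $\alpha:V\to\mathbb Q_{>0}$ and symmetric edge weights $\beta:V^2\to\mathbb Q_{\ge0}$. Its edges, including loops, are the pairs of positive weight. For a simple graph $G$ and a configuration $\sigma:V(G)\to V$, put

$$\mathrm{wt}(\sigma)=\prod_{v\in V(G)}\alpha(\sigma_v)\prod_{uv\in E(G)}\beta(\sigma_u,\sigma_v),\qquad Z(G)=\sum_\sigma \mathrm{wt}(\sigma).$$

The complexity of the partition function $Z$ is known for every $H$, by the work of M. Dyer and C. Greenhill [2] and of A. Bulatov and M. Grohe [1]. In this paper we give the corresponding classification for averages.

### 1.1 Averages

A *vertex-edge observable* is given by $a:V\to\mathbb Q$ and a symmetric $b:V^2\to\mathbb Q$, and has the value

$$O(\sigma)=\sum_{v\in V(G)}a(\sigma_v)+\sum_{uv\in E(G)}b(\sigma_u,\sigma_v).$$

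We call $G$ *feasible* if $Z(G)>0$. Then $\mathrm{av}(G)$ and $\mathrm{var}(G)$ denote the mean and the variance of $O$ under the distribution $\mathrm{wt}/Z(G)$. The triple $(H,a,b)$ is fixed, and the input is a feasible simple graph. Hardness refers to polynomial-time Turing reductions that query only such graphs. Both parameters are additive over connected components.

A. Sinclair and P. Srivastava [15] proved that the mean magnetization and the susceptibility of the ferromagnetic Ising model in a field are #P-hard, using an extension of the Lee–Yang theorem. Among the cases they left open were systems with more than two spins, such as the Potts model and proper colorings. L. Schulman, A. Sinclair and P. Srivastava [14] used symbolic integration to treat the magnetization and energy of both Ising models, and the hard-core model. A. Galanis, D. Štefankovič and E. Vigoda [6] proved hardness of approximating observables, in certain parameter ranges, for antiferromagnetic two-spin systems and the ferromagnetic Potts model. We know of no earlier classification for general $H$.

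### 1.2 When is an average easy?

The complexity of $Z$ does not settle the question. Let $G$ be connected and feasible, with $n$ vertices.

1. If $\beta$ has rank one, the spins are independent, and the distribution of $\sigma_v$ depends only on $\deg v$. Every average is easy.
2. If $H=K_3$, then $Z$ is #P-hard, but the average size of a color class is $n/3$.
3. Let $H$ consist of two disjoint triangles, with vertex weights $1$ on the first and $2$ on the second. The average number of vertices mapped to the second is $n2^n/(1+2^n)$. The hard factor cancels, although no automorphism exchanges the triangles.
4. Let $H=K_3\sqcup K_4$. The average number of vertices mapped to $K_4$ is $n\chi(G;4)/(\chi(G;3)+\chi(G;4))$, where $\chi$ is the chromatic polynomial. We will see that this is hard.

The *degree profile* of a connected non-bipartite graph is the multiset of unordered pairs $\{\deg u,\deg v\}$ over its edges $uv$. For a connected bipartite graph we use ordered pairs, with $u$ on the first side, and take the multiset up to exchanging the two sides. Two connected graphs are *degree-equivalent* if both or neither are bipartite and they have the same profile. We say $\mathrm{av}$ is *degree-determined* if it agrees on any two degree-equivalent feasible graphs.

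### 1.3 Learning a quotient

N. Labai and J. A. Makowsky [9] study the exact learning of rigid partition functions. They glue graphs to a finite list of labeled graphs, query the values, and solve linear systems to form a hypothesis. They interpret the solution in the idempotent basis of the algebra defined by a connection matrix [5, 11].

An average is a quotient, and its connection matrices may have infinite rank. Still, each value query gives one *linear* equation between the unknown numerator and denominator. These equations need not identify either of them, since common factors are invisible. Overcoming this cancellation is the main work in [14, 15].

We do not try to identify them. We show that every hypothesis consistent with the queries correctly predicts the average on instances with certain additional constraints. We then show that these constraints include all combinations of idempotents of the prime factors of $H$, chosen independently for non-isomorphic primes.

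### 1.4 Main result

**Theorem 1.** *Fix a spin system and a vertex-edge observable. If $\mathrm{av}$ is degree-determined, it is computable in polynomial time. Otherwise it is #P-hard.*

Thus two graphs suffice to certify hardness. In example 4, take a triangle with a pendant path of length four, and a pentagon with a pendant path of length two. They are degree-equivalent, and $\chi(G;4)/\chi(G;3)$ equals $81/4$ and $18$, respectively.

For most systems the criterion can be read off from $H$. Call $H$ *reduced* if it is connected and non-bipartite and no two rows of $\beta$ are proportional. An *arc* is an ordered pair of spins of positive edge weight. Automorphisms preserve both $\alpha$ and $\beta$.

**Corollary 2.** *Let $H$ be reduced. Suppose that $a$ has the same mean $\bar a$ on all orbits of $\mathrm{Aut}(H)$ on spins, and $b$ has the same mean $\bar b$ on all orbits on arcs. Then $\mathrm{av}(G)=\bar a|V(G)|+\bar b|E(G)|$. In every other case $\mathrm{av}$ is #P-hard.*

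**Theorem 3.** *Let $H$ be reduced. If $a$ is constant and $b$ is constant on arcs, then $\mathrm{var}=0$. In every other case $\mathrm{var}$ is #P-hard.*

For instance, let $\beta$ be the $q\times q$ matrix with $\theta\ne1$ on the diagonal and $1$ elsewhere. This is the Potts model if $\theta>0$ and $q\ge2$, and it describes proper colorings if $\theta=0$ and $q\ge3$. The average size of a color class is hard whenever $\alpha$ is not constant, and its variance is hard for every $\alpha$. In the Potts model, the mean and the variance of the number of monochromatic edges are hard for every $\alpha$.

All hardness proofs use Algorithm 1. Its input is a *network*, that is, a graph with additional constraints.

> **Algorithm 1.** Evaluating a network $N$ by value queries
>
> 1. For each vector $e$ in a box of polynomial size, replace the constraints of $N$ by gadgets with multiplicities $e$. Call the resulting graph $N[e]$.
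> 2. Query the value of every $N[e]$.
> 3. Solve the linear system (3) to obtain a hypothesis.
> 4. Return the value that the hypothesis predicts for $N$.

Several ingredients come from earlier work. Interpolation by repeated gadgets goes back to [16, 2], and it is used in [4] to simulate arbitrary relations for list homomorphisms. Comparing two fitted quotients by cross-multiplication is the classical argument for rational interpolation. Testing multiplicative identities by isomorphisms of powers appears in [3] and [10]. Merging proportional rows into degree-dependent weights is used in [7].

**Organization.** Section 2 describes the algebras and factorizations we need. Section 3 gives the constructions, and Section 4 proves them correct and bounds their running time. Section 5 lists what remains open. The factorization property is proved in Appendix A.

## 2 Preliminaries

### 2.1 Labeled graphs and idempotents

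A *$k$-labeled graph* $F$ is a multigraph with $k$ distinct vertices labeled $1,\dots,k$. For a weighted graph $K$ and $\omega\in V(K)^k$, let $\hom_\omega(F,K)$ be the total weight of the configurations that send the labels to $\omega$, omitting the vertex weights of labeled vertices. Gluing two graphs along their labels multiplies these functions of $\omega$.

*Twins* of $K$ are vertices with equal rows of edge weights. Merging twins and adding their vertex weights does not change the values $\hom_\omega$.

**Theorem 4** (Lovász [11]). *Let $K$ be twin-free, with positive vertex weights. The functions $\omega\mapsto\hom_\omega(F,K)$ span the space of all $\mathrm{Aut}(K)$-invariant functions on $V(K)^k$.*

The dimension of this algebra is the rank of the $k$-th connection matrix, and its idempotent basis consists of the indicators of orbits. To pass to simple graphs we use the connector argument of L. Lovász and B. Szegedy [12].

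**Lemma 5.** *For every $L\ge3$, the function of $F$ is a linear combination of the functions of graphs obtained by replacing every edge of $F$ by a path of odd length at least $L$.*

*Proof.* Let $K=K(\alpha,\beta)$ and $A=\beta\,\mathrm{diag}(\alpha)$. The matrix $A$ is similar to a real symmetric matrix. Choose a polynomial $P(t)$ divisible by $t^L$ with $P(\lambda^2)=1$ for every non-zero eigenvalue $\lambda$ of $A$. Then $P(A^2)A=A$, so $P(A^2)\beta=\beta$. A path of length $2j+1$ has the matrix $A^{2j}\beta$. Substitute at every edge and expand. ∎

### 2.2 Phases

We treat non-bipartite and bipartite connected inputs separately, and call these the *odd* and the *even mode*. Vertices have *sorts*, and edges join sort $s$ to sort $\bar s$. In the odd mode there is one sort, and $\bar1=1$. In the even mode there are two, with $\bar1=2$ and $\bar2=1$. Maps between sorted sets preserve sorts, and $C_s$ denotes the part of $C$ of sort $s$.

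A *block* is a connected sorted spin system with at least one edge, which in the odd mode must be non-bipartite. For every large odd $L$, any vertex of $C_s$ is joined to any vertex of $C_{\bar s}$ by a walk of length $L$. The *product* of blocks $C,C'$ has parts $C_s\times C'_s$, and weights are multiplied. By the observation on walks, it is again a block.

The *phases* of $H$ are its non-bipartite components in the odd mode. In the even mode they are the components with an edge of the bipartite double cover $H\times K_2$, which inherit $\alpha,\beta,a,b$. The configurations of positive weight of a connected input graph with an edge correspond exactly to its maps of positive weight into single phases.

### 2.3 Frames and their prime factors

Let $C$ be a block, and put $\mu(\xi)=\sum_\eta\beta(\xi,\eta)\alpha(\eta)>0$. The *class* $[\xi]$ of a spin consists of the spins whose rows are proportional to that of $\xi$. Let $X$ be the sorted set of classes. For $d\ge0$ and $x\in X_s$, define

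$$\gamma_C\,B([\xi],[\eta])=\frac{\beta(\xi,\eta)}{\mu(\xi)\mu(\eta)},\qquad \gamma_{C,s,d}\,w_d(x)=\sum_{\xi\in x}\alpha(\xi)\mu(\xi)^d .$$

The first right-hand side depends only on the classes. The positive constants $\gamma$ are chosen so that $B$ sums to $1$ on $X_1\times X_{\bar1}$ and each $w_d$ sums to $1$ on each sort.

The configurations of $G$ in $C$ with prescribed classes $x_v$ have total weight

$$\kappa_C(G)\prod_v w_{\deg v}(x_v)\prod_{uv}B(x_u,x_v),\qquad \kappa_C(G)=\gamma_C^{|E(G)|}\prod_v\gamma_{C,s(v),\deg v}, \tag{1}$$

where $s(v)$ is the sort of $v$. Given the classes, the spins are independent, and $\sigma_v$ is distributed within its class in proportion to $\alpha\mu^{\deg v}$.

We call $(X,B,(w_d))$ the *frame* of $C$. In general, a frame is such a triple, normalized as above, in which the $w_d$ are positive and $B$ is the edge matrix of a block with pairwise non-proportional rows. Its *arcs* are the pairs in $X_1\times X_{\bar1}$ on which $B$ is positive.

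Frames are multiplied like blocks. Two tensor products of non-zero rows are proportional exactly when their factors are. Hence the frame, the function $\mu$ and the constants $\gamma$ are all multiplicative in $C$. They are also unchanged by merging twins.

A frame is *trivial* if every sort is a single point. In a non-trivial frame every sort has at least two points, since otherwise the rows of the opposite sort would all be proportional. A non-trivial frame is *prime* if it is not isomorphic to a product of two non-trivial frames. By induction on size, every frame is a possibly empty product of primes.

**Proposition 6.** *Every isomorphism between two products of prime frames consists of a bijection between the factors and isomorphisms between corresponding factors.*

This is a weighted, sorted version of the refinement property of direct products of graphs [13, 8]. The proof appears in Appendix A.

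Fix a mode, and factor the frame of each phase. Let $Q_1,\dots,Q_r$ represent the isomorphism types of the primes that occur, with data $B_i$ and $w_{i,d}$. We identify the frame of a phase $C$ with $\prod_{j\in J_C}Q_{i(j)}$, and write $\pi_j$ for its coordinates. The data of a factor are marginals of the data of the product, so they are rational.

A *pattern* is a non-empty tuple of sorts. A *family* $p=(p_1,\dots,p_r)$ of a given pattern consists of an $\mathrm{Aut}(Q_i)$-invariant function $p_i$ on the tuples of that pattern in $Q_i$, for each $i$. We use the orbit indicators, that is, the idempotents, as a basis for families. The *lift* of $p$ is

$$\hat p(\mathbf x)=\prod_{j\in J_C}p_{i(j)}(\pi_j\mathbf x)$$

for a tuple $\mathbf x$ of classes of the phase $C$. We also regard it as a function of spins.

## 3 The reduction in detail

This section describes the constructions for a fixed mode with at least one phase. Their properties are proved in Section 4.

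**Gadgets and admissible functions.** For a pattern $\mathbf s=(s_1,\dots,s_k)$, let $\Omega_{\mathbf s}$ be the disjoint union of the sets $C_{s_1}\times\dots\times C_{s_k}$ over all phases $C$. A sorted labeled graph $F$ whose labels have this pattern defines $f_F(\omega)=\hom_\omega(F,C)$ on $\Omega_{\mathbf s}$.

We call $F$ a *gadget* if it is simple and connected, its labels are pairwise non-adjacent, $f_F$ is everywhere positive, and, in the odd mode, $F$ is non-bipartite. Replacing all edges by long odd paths makes $f_F$ positive, so gadgets exist for every pattern.

A *relation* is a pair of sequences $\omega_1,\dots,\omega_m$ and $\omega'_1,\dots,\omega'_m$ in $\Omega_{\mathbf s}$ such that

$$\prod_t f_F(\omega_t)=\prod_t f_F(\omega'_t)\quad\text{for every gadget }F. \tag{2}$$

A function $R:\Omega_{\mathbf s}\to\mathbb Q_{\ge0}$ is *admissible* if $\prod_tR(\omega_t)=\prod_tR(\omega'_t)$ for every relation. Products of admissible functions are admissible. So are their reciprocals, where zeros are left unchanged. Theorem 10 will show that all constraints used below are admissible.

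**Networks.** Fix a finite set $\mathcal R$ of admissible functions. A *network* $N$ is a sorted simple graph with a list of *constraints* $(R,\mathbf v)$, where $R\in\mathcal R$ and $\mathbf v$ is a tuple of distinct vertices of the right pattern.

A configuration maps all vertices of $N$ into one phase. Its weight is $\mathrm{wt}(\sigma)$ times the values of all constraints. The observable is still summed over vertices and edges only. This defines $Z(N)$, and also $\mathrm{av}(N)$ and $\mathrm{var}(N)$ when $Z(N)>0$. We call $N$ *proper* if $Z(N)>0$, it has a constraint, and it is connected when constraints are counted as hyperedges.

**Asking queries.** For each $R\in\mathcal R$, fix a non-empty finite list of gadgets whose vectors $\log f_F$ span the vectors $\log f_F$ of all gadgets of its pattern. Index these lists jointly as $F_\iota$, $\iota\in I$, where $F_\iota$ belongs to $R_\iota$.

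For a vector $e$ of positive integers indexed by $I$, form $N[e]$ as follows. Remove each constraint $(R,\mathbf v)$, and glue $e_\iota$ copies of $F_\iota$ to $\mathbf v$ for every $\iota$ with $R_\iota=R$. If $N$ is proper, then $N[e]$ is a feasible connected simple graph of the given mode.

**Generating a hypothesis.** Let $(\mathrm{val},h)$ be either $(\mathrm{av},1)$ or $(\mathrm{var},2)$. Suppose $R$ occurs $m_R$ times in $N$. Let $T$ be the set of non-negative integer vectors $n=(n_{R,\omega})$ with $\sum_\omega n_{R,\omega}=hm_R$ for every $R$. With $0^0=1$, put

$$\lambda_\iota(n)=\prod_\omega f_{F_\iota}(\omega)^{n_{R_\iota,\omega}},\qquad \lambda(n)^e=\prod_\iota\lambda_\iota(n)^{e_\iota},\qquad \rho(n)=\prod_{R,\omega}R(\omega)^{n_{R,\omega}} .$$

Set $M=3|T|^2$ and $[M]=\{1,\dots,M\}$. A *hypothesis* consists of numbers $\tilde c_n$ and polynomials $\tilde P_n(e)$ of degree at most $h$, for $n\in T$, such that

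$$\sum_n\tilde P_n(e)\lambda(n)^e=\mathrm{val}(N[e])\sum_n\tilde c_n\lambda(n)^e\quad(e\in[M]^I),\qquad \sum_n\tilde c_n\rho(n)=1. \tag{3}$$

Once the queries are answered, this is a linear system. The *prediction* of a hypothesis is $\sum_n\tilde P_n(0)\rho(n)$. Note that steps 3 and 4 of Algorithm 1 use only the numbers $m_R$ and the answers.

**Encoding independent sets.** Let $N_0$ be a fixed network with vertex tuple $\mathbf u$. Suppose its configurations with classes $\mathbf x$ in phase $C$ have total weight $\kappa_C\,\hat g(\mathbf x)$, for constants $\kappa_C>0$ and a non-negative rational family $g$.

Let $p$ and $p'$ be non-negative rational families that vanish wherever $g$ does. Assume that $p'_i=0$ for all but one prime, which we number as $Q_1$. Write $w=w_{1,0}$, and let $q_1\ge2$ be the number of points of sort 1 in $Q_1$.

Given a graph $\Lambda$ on $\{1,\dots,\ell\}$, we extend $N_0$ to a network $N_\Lambda$. Add *auxiliary* vertices $z_0,z_1,z,y_1,\dots,y_\ell$ of sort 1, with no edges, each carrying the unary constraint $1/\gamma_{C,1,0}$. Then add the lifts of the following families. In the formulas a vertex stands for its value in the prime, and square brackets denote indicators.

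- On $(\mathbf u,z_0,z_1,z)$, the function for $Q_1$ is
$$\frac{[z_0\ne z_1]}{q_1(q_1-1)}\cdot\frac{[z=z_0]\,p_1(\mathbf u)+[z=z_1]\,p'_1(\mathbf u)}{w(z_0)\,w(z_1)\,w(z)\,g_1(\mathbf u)} .$$
For $i\ne1$ it is $p_i(\mathbf u)/g_i(\mathbf u)$. These quotients are taken to be zero where $g$ vanishes.
- On $(z_0,z_1,y_k)$, for each vertex $k$ of $\Lambda$, the function for $Q_1$ is $[y_k\in\{z_0,z_1\}]/(2w(y_k))$. For $i\ne1$ it is $1$.
- On $(z_1,z,y_k,y_l)$, for each ordered adjacent pair $(k,l)$, the function for $Q_1$ is $1-[z_1=z=y_k=y_l]$. For $i\ne1$ it is $1$.

All these functions are invariant under automorphisms, and none depends on $\Lambda$.

**Copying a vertex.** A vertex $v$ has *level* $d$ if the weight depends on $\sigma_v$, beyond its class, only through the factor $\alpha\mu^d$. Auxiliary vertices have level $0$.

To *copy* a vertex $v$ of level $d$ and sort $s$, add a vertex $v^*$ of sort $s$ with the unary constraint $\mu^d/\gamma_{C,s,d}$. On $(v,v^*)$ add the lift of the family $[x=x^*]/w_{i,d}(x)$.

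## 4 Validity and complexity

We first express the dichotomy algebraically. Let $G$ be a connected sorted graph of a given mode, and let $uv$ be an edge with $u$ of sort 1, $\deg u=d$ and $\deg v=d'$. For classes $x,y$, let $o_{d,d'}(x,y)$ be the mean of

$$b(\xi,\eta)+a(\xi)/d+a(\eta)/d',$$

where $\xi\in x$ and $\eta\in y$ are drawn independently in proportion to $\alpha\mu^d$ and $\alpha\mu^{d'}$. On the space of families $p$ of pattern $(1,\bar1)$ supported on arcs, define the rational function

$$\Phi_{G,uv}(p)=\frac{\sum_C\kappa_C(G)\sum_{x,y}o_{d,d'}(x,y)\,\hat p(x,y)}{\sum_C\kappa_C(G)\sum_{x,y}\hat p(x,y)} .$$

The inner sums range over the classes of $C$ of sorts $1$ and $\bar1$. A mode is *flat* if it has no phases or all the functions $\Phi_{G,uv}$ are constant.

Theorem 1 follows at once from two statements.

**Theorem 7.** *If both modes are flat, then $\mathrm{av}$ is degree-determined and computable in polynomial time.*

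**Theorem 8.** *If some mode is not flat, then $\mathrm{av}$ is #P-hard and not degree-determined.*

Theorem 8 rests on the correctness of the algorithm:

**Theorem 9.** *For a proper network $N$, a hypothesis exists, and every hypothesis predicts $\mathrm{val}(N)$.*

It also needs a supply of constraints:

**Theorem 10.** *The following are admissible: $\beta$; $\mu$; the unary functions equal to $\gamma_C$, or to $\gamma_{C,s,d}$, on each phase $C$; and the lift of every non-negative rational family.*

### 4.1 Every hypothesis predicts correctly – proof of Theorem 9

To a configuration $\sigma$ of $N$, assign the vector $n(\sigma)$ that counts the constraints with function $R$ whose tuple is mapped to $\omega$. The extensions of $\sigma$ to $N[e]$ have total weight $\mathrm{wt}(\sigma)\lambda(n(\sigma))^e$. In $N$, the weight of $\sigma$ is $\mathrm{wt}(\sigma)\rho(n(\sigma))$.

Given $\sigma$, the gadget copies in $N[e]$ are independent. So for $j=1,2$, the conditional $j$-th moment of the observable is a polynomial in $e$ of degree at most $j$, with constant term $O(\sigma)^j$.

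For $h=1$, group the configurations by $n(\sigma)$. For $h=2$, write $Z^2$ and $Z^2\,\mathrm{var}$ as sums over pairs $\sigma,\sigma'$, and group these by $n(\sigma)+n(\sigma')$. In both cases we obtain numbers $c_n$ and polynomials $P_n$ of degree at most $h$ with

$$\begin{aligned}
Z(N[e])^h&=\sum_{n\in T}c_n\lambda(n)^e, & Z(N[e])^h\,\mathrm{val}(N[e])&=\sum_{n\in T}P_n(e)\lambda(n)^e,\\
Z(N)^h&=\sum_{n\in T}c_n\rho(n), & Z(N)^h\,\mathrm{val}(N)&=\sum_{n\in T}P_n(0)\rho(n).
\end{aligned} \tag{4}$$

Dividing all $c_n$ and $P_n$ by $Z(N)^h$ gives a hypothesis.

Now take any hypothesis. By (3) and (4),

$$\sum_{n,n'\in T}\bigl(P_n(e)\tilde c_{n'}-c_n\tilde P_{n'}(e)\bigr)\lambda(n+n')^e=0\qquad(e\in[M]^I).$$

For at most $|T|^2$ distinct positive numbers $\nu$, the functions $t\mapsto t^j\nu^t$ with $j\le2$ are linearly independent on $[M]$, by the confluent Vandermonde determinant. Their tensor products are therefore independent on $[M]^I$. Comparing the terms of degree zero gives, for every vector $\nu$,

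$$\sum_{n,n':\ \lambda(n+n')=\nu}\bigl(P_n(0)\tilde c_{n'}-c_n\tilde P_{n'}(0)\bigr)=0. \tag{5}$$

Suppose two vectors in $T+T$ have the same value of $\lambda$. For each $R$, their $R$-parts describe sequences of equal length that satisfy (2) for the listed gadgets. The logarithms of those gadgets span, so the sequences form a relation. By admissibility, the two vectors have the same value of $\rho$.

Thus $\rho(n+n')=\rho(n)\rho(n')$ is constant within each sum (5). Multiply (5) by this constant and add over $\nu$. By (4) and the normalization in (3), the result is

$$Z(N)^h\,\mathrm{val}(N)-Z(N)^h\sum_{n'}\tilde P_{n'}(0)\rho(n')=0 .$$

Since $Z(N)>0$, the prediction is correct. ∎

### 4.2 From relations to isomorphisms – proof of Theorem 10

Consider a relation with $m\ge1$. Let $D$ be the product of the phases of $\omega_1,\dots,\omega_m$, and combine these tuples into a single $k$-tuple $\omega$ of $D$. Define $D'$ and $\omega'$ in the same way. Then (2) says that

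$$\hom_\omega(F,D)=\hom_{\omega'}(F,D') \tag{6}$$

for every gadget $F$.

We extend (6) to every $k$-labeled $F$ in which each component has a label. If $F$ cannot be given sorts that extend the pattern, both sides vanish. Otherwise, by Lemma 5 applied to $D\sqcup D'$, we may assume that all edges of $F$ have been replaced by long odd paths. Gluing $F$ to a fixed gadget $F_0$ then gives a gadget. Dividing (6) for that gadget by (6) for $F_0$ proves the claim.

Let $K$ be $D\sqcup D'$ with twins merged. An unlabeled component of $F$ contributes the same factor to $\hom_\omega(F,K)$ and $\hom_{\omega'}(F,K)$, so these numbers agree for all $F$. By Theorem 4, an automorphism of $K$ sends $\omega$ to $\omega'$. It maps the component arising from $D$ onto the one arising from $D'$. It preserves sorts, because it does so at the first label.

The quantities $\beta$, $\mu$, $\gamma_C$ and $\gamma_{C,s,d}$ are multiplicative, unchanged by merging twins, and preserved by isomorphisms. Hence they are admissible.

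The automorphism also induces an isomorphism between the frames of $D$ and $D'$, which are products of copies of the $Q_i$. By Proposition 6, it matches each copy of $Q_i$ with a copy of the same $Q_i$. An automorphism of $Q_i$ carries the projection of $\omega$ in the first copy to the projection of $\omega'$ in the second. For a family $p$, the products $\prod_t\hat p(\omega_t)$ and $\prod_t\hat p(\omega'_t)$ therefore have the same factors. ∎

### 4.3 Flat modes – proof of Theorem 7

The one-vertex graph is trivial, so let $G$ be feasible and connected, with an edge. Weight the maps $G\to Q_i$ by $\prod_vw_{i,\deg v}\prod_{uv}B_i$. Let $p_i^{G,uv}(x,y)$ be the total weight of those with $u\mapsto x$ and $v\mapsto y$. This defines a family $p^{G,uv}$ supported on arcs.

By (1), the configurations of $G$ in phase $C$ with classes $x,y$ at $u,v$ have total weight $\kappa_C(G)\,\hat p^{G,uv}(x,y)$. Distributing each term $a(\sigma_v)$ equally among the edges at $v$ gives

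$$\mathrm{av}(G)=\sum_{uv\in E(G)}\Phi_{G,uv}(p^{G,uv}),$$

where each denominator is $Z(G)>0$.

By flatness, we may replace every $p^{G,uv}$ by the fixed family $(B_1,\dots,B_r)$, at which the denominator is also positive. The resulting expression involves only the numbers $\kappa_C(G)$ and the functions $o_{\deg u,\deg v}$. These are determined by the degree profile and computable from it in polynomial time. ∎

### 4.4 Modes that are not flat – proof of Theorem 8

Let $\mathrm{ind}(\Lambda)$ be the number of independent sets of $\Lambda$. Computing it is #P-hard [16].

**Lemma 11.** *Put $t=\mathrm{ind}(\Lambda)/2^\ell$. The configurations of $N_\Lambda$ in phase $C$ with classes $\mathbf x$ at $\mathbf u$ have total weight $\kappa_C\,\widehat{(p+tp')}(\mathbf x)$.*

*Proof.* First sum over the spins within given classes. The network $N_0$ contributes $\kappa_C\hat g$, and each auxiliary vertex contributes $w_0=\prod_jw_{i(j),0}$. Apart from $\kappa_C$, the weight is now a product over $j\in J_C$. The sum over the classes of the auxiliary vertices therefore factors over $j$.

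In a copy of $Q_i$ with $i\ne1$, the auxiliary weights sum to $1$, and the factor is $p_i$.

In a copy of $Q_1$, the weights $w$ and $g_1$ cancel. Fix one of the $q_1(q_1-1)$ choices of $z_0\ne z_1$. Each $y_k$ takes one of these two values, with weight $1/2$. If $z=z_0$, all choices are allowed, and they contribute $p_1$. If $z=z_1$, the set $\{k:y_k=z_1\}$ must be independent, and the contribution is $tp'_1$. ∎

**Lemma 12.** *Copying $v$ does not change the total weight of any configuration of the old vertices. It increases the average by the mean of $a(\sigma_v)$.*

*Proof.* The copy must lie in the class $x$ of $\sigma_v$. There it has the weights $\alpha\mu^d/(\gamma_{C,s,d}w_d(x))$. These sum to $1$ and form the conditional distribution of $\sigma_v$ given $x$. ∎

**Lemma 13.** *Consider the space of families that vanish wherever $g$ does. Let $\Psi$ be a non-constant rational function over $\mathbb Q$ on this space, defined wherever all coordinates are positive. Then $p$ and $p'$ can be chosen as in Section 3, with all coordinates of $p$ positive, so that $t\mapsto\Psi(p+tp')$ is strictly monotone on $[0,1]$.*

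*Proof.* Some partial derivative of $\Psi$ is non-zero at some positive rational point $p$. Take for $p'$ a sufficiently small positive rational multiple of the corresponding idempotent. ∎

Now let $\Phi=\Phi_{G_0,u_0v_0}$ be non-constant, and let $d,d'$ be the degrees of $u_0,v_0$. Let $N_0$ be a single edge $uv$, with the constraints $\mu^{d-1}$ on $u$ and $\mu^{d'-1}$ on $v$. Put on $u$ one more constraint, whose value on the phase $C$ is

$$\frac{\kappa_C(G_0)}{\gamma_C\,\gamma_{C,1,d}\,\gamma_{C,\bar1,d'}} .$$

Then $u$ and $v$ have levels $d$ and $d'$. The network $N_0$ has the form required in Section 3, with $\kappa_C=\kappa_C(G_0)$ and $g_i(x,y)=w_{i,d}(x)B_i(x,y)w_{i,d'}(y)$.

Choose $p,p'$ by Lemma 13 for $\Phi$. By Theorem 10 and Lemma 11, $N_\Lambda$ is a proper network, and in it

$$\mathbb E\bigl[b(\sigma_u,\sigma_v)+a(\sigma_u)/d+a(\sigma_v)/d'\bigr]=\Phi(p+tp'). \tag{7}$$

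Run Algorithm 1 on $N_\Lambda$ and on three further networks, obtained from it by copying $u$, by copying $v$, and by copying all auxiliary vertices. By Lemma 12, the three differences give the means of $a(\sigma_u)$, of $a(\sigma_v)$, and of the auxiliary part of the observable. Subtracting these from $\mathrm{av}(N_\Lambda)$ gives the mean of $b(\sigma_u,\sigma_v)$.

We thus know (7). Its right-hand side is strictly monotone in $t$, so binary search finds $\mathrm{ind}(\Lambda)$. This proves hardness, with the time bounds of Section 4.6.

Finally, apply the reduction to the 6-cycle and to two disjoint triangles. Both are 2-regular on six vertices. Hence corresponding vertices of corresponding networks occupy each position of each $R\in\mathcal R$ equally often. The numbers $m_R$ agree, and corresponding query graphs are degree-equivalent.

If $\mathrm{av}$ were degree-determined, the reduction would return the same number on both inputs. But they have 18 and 16 independent sets. ∎

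### 4.5 Reduced systems – proofs of Corollary 2 and Theorem 3

We work in the odd mode. The only phase is $H$, and every class is a single spin.

*Proof of Corollary 2.* The distributions of $\sigma_v$ and of $(\sigma_u,\sigma_v)$ are invariant under $\mathrm{Aut}(H)$. This gives the formula.

By Theorem 8, it remains to show that flatness implies the condition on orbits. With one phase, $\Phi_{G,uv}$ depends only on $(d,d')$. Suppose it equals the constant $c_{d,d'}$.

Take any 2-labeled gadget $F$, join its labels $u',v'$ by an edge to obtain $G'$, and evaluate this constant function at $p^{G',u'v'}$. We get

$$\sum_{x,y}\alpha(x)\alpha(y)\beta(x,y)\bigl(o_{d,d'}(x,y)-c_{d,d'}\bigr)f_F(x,y)=0 .$$

The functions $f_F$ of gadgets span all invariant functions. Indeed, apply Theorem 4 and Lemma 5, discard unlabeled components, and glue to a fixed gadget. The last step multiplies by a positive invariant function, so it preserves the span.

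We may therefore replace $f_F$ by an idempotent. This shows that $o_{d,d'}$ has the same mean on every orbit of arcs.

The pairs $(2,2)$ and $(3,2)$ both occur in a triangle with a pendant edge, and $o_{2,2}(x,y)-o_{3,2}(x,y)=a(x)/6$. Each orbit of spins is the projection of an orbit of arcs, with fibers of equal size. So $a$ has the same mean on all orbits of spins. The condition on $o_{2,2}$ now gives the condition on $b$. ∎

*Proof of Theorem 3.* The first statement is clear. Otherwise, let $Y(x,y)$ be one of $a(x)$ and $b(x,y)$ that is not constant on arcs.

Let $N_0$ consist of two disjoint edges $uv$ and $u'v'$. By (1) it has the form required in Section 3, with $g$ supported exactly on pairs of arcs. Let $\Psi(p)$ be the variance of

$$Y(\sigma_u,\sigma_v)-Y(\sigma_{u'},\sigma_{v'}) \tag{8}$$

when the four spins are distributed in proportion to $\hat p$. Then $\Psi(g)>0$, since the two terms are independent and non-constant. On the other hand, $\Psi(p)=0$ if each $p_i$ is the indicator of two equal arcs.

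So $\Psi$ is non-constant. By Lemmas 11 and 13, it suffices to compute the variance of (8) in $N_\Lambda$.

The observable of $N_\Lambda$ is a sum of seven terms: four from the vertices of $N_0$, two from its edges, and the total from the auxiliary vertices. A copy of a vertex now has the same spin as the original, so copying repeats a vertex term. To repeat an edge term, copy both ends, join the copies by an edge, and put the constraint $1/\beta$ on it. This also repeats the two vertex terms. Neither operation changes the distribution.

We can thus give the four vertex terms any multiplicities in $\{3,4,5\}$, and the other three terms any multiplicities in $\{1,2,3\}$. Algorithm 1 with $h=2$ computes the variance for each choice.

The variance of a linear combination of the seven terms is a quadratic polynomial in its coefficients, so it is determined by its values on this grid. Evaluate it at the coefficients of (8). ∎

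### 4.6 Complexity analysis

The primes, the network $N_0$, the families $p$ and $p'$, the set $\mathcal R$ and the lists of gadgets depend only on $(H,a,b)$. They are constants of the reduction.

**Proposition 14.** *For fixed $\mathcal R$, Algorithm 1 runs in polynomial time in the Turing model.*

*Proof.* The vectors in $T$ have constant dimension and entries at most $2|N|$. Hence $|T|$, $M$ and $M^{|I|}$ are polynomial in $|N|$. Every query graph has size $O(M|N|)$, and its value has polynomial bit length. The same bound holds for $\lambda(n)^e$ and $\rho(n)$. Thus (3) is a rational linear system of polynomial size. ∎

Each reduction calls Algorithm 1 a constant number of times, on networks of size $O(|\Lambda|)$. The binary search evaluates a fixed rational function at $O(\ell)$ points of bit length $O(\ell)$. This completes the proofs of Theorems 1 and 3 and of Corollary 2.

## 5 Conclusion and future work

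For non-negative spin systems, an average that distinguishes two degree-equivalent graphs is #P-hard, and every other average is easy. The proof uses no information about the zeros of the partition function.

Three questions are not settled here. Our query graphs have unbounded degree, so the results do not subsume the bounded-degree hardness proved for particular models in [15]. Theorem 3 is limited to reduced systems, although Theorem 9 holds for variances in general. Finally, we do not treat directed or higher-arity interactions, for which the proof of Proposition 6 does not apply.

## A Proof of Proposition 6

We reduce to Cartesian products of graphs, following the idea of the Cartesian skeleton [8]. We use the following form of the Sabidussi–Vizing theorem, due to W. Imrich and D. J. Miller [8, Chapter 6]:

*Every isomorphism between two Cartesian products of finite connected Cartesian-prime graphs consists of a bijection between the factors and isomorphisms between corresponding factors.*

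### A.1 The skeleton of a frame

For points $x,y$ of the same sort, with rows $B_x,B_y$, put

$$\delta(x,y)=-\log\frac{\langle B_x,B_y\rangle}{\|B_x\|\,\|B_y\|}\in[0,\infty].$$

Distinct rows are not proportional, so $\delta(x,y)=0$ only if $x=y$. In a product of frames, $\delta$ is the sum of its values on the coordinates.

Say that $z\notin\{x,y\}$ lies *between* $x$ and $y$ if $\delta(x,z)+\delta(z,y)\le\delta(x,y)$. The *skeleton* of a sort joins distinct $x,y$ if $\delta(x,y)$ is finite and no point lies between them.

**Claim 15.** *Each skeleton is connected. For each sort, the skeleton of a product is the Cartesian product of the skeletons.*

*Proof.* If $z$ lies between $x$ and $y$ and $\delta(x,y)$ is finite, then both $\delta(x,z)$ and $\delta(z,y)$ are smaller than $\delta(x,y)$. By induction over the finitely many values of $\delta$, any pair with finite $\delta$ is connected in the skeleton. These are the pairs with a common neighbor, and any two points of one sort are joined by an even walk. This proves connectivity.

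Now consider points $x,y$ of a product with $\delta(x,y)$ finite. If they differ in at least two coordinates, changing one of those coordinates of $x$ to its value in $y$ gives a point between them.

Suppose they differ only in coordinate $j$. A point between $x_j$ and $y_j$ gives a point between $x$ and $y$. Conversely, let $z$ lie between $x$ and $y$. If $z_j\in\{x_j,y_j\}$, then $z$ differs from both in another coordinate, and the defining inequality fails. So $z_j\notin\{x_j,y_j\}$, and dropping the other coordinates shows that $z_j$ lies between $x_j$ and $y_j$. ∎

### A.2 Matching the factors

Let an isomorphism between two products of prime frames be given. Factor the skeleton of each sort of each prime frame into Cartesian primes. The isomorphism preserves skeletons. By Claim 15 and the quoted theorem, it matches these Cartesian factors and acts on them coordinatewise.

We may therefore identify the two products with a single frame, having a set $J$ of coordinates. Each coordinate belongs to one sort and takes at least two values. The two factorizations are given by partitions $\mathcal P$ and $\mathcal P'$ of $J$.

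Regard $B$ as a probability distribution on $X_1\times X_{\bar1}$, and each $w_d$ as a distribution on each sort. In the odd mode, coordinate $j$ of a pair $(x,y)$ means $(x_j,y_j)$. Under each of these distributions, the groups of coordinates in $\mathcal P$ are independent, and so are those in $\mathcal P'$.

Suppose $S\in\mathcal P$ meets $S'\in\mathcal P'$ and is not contained in it. Since $S'$ is independent of its complement, $S\cap S'$ is independent of $S\setminus S'$. So the prime frame on $S$ is the product of its marginals on these two non-empty sets.

Each marginal is a frame. Its matrix is symmetric and normalized. Its support is a homomorphic image of the support on $S$, so it is connected, and non-bipartite in the odd mode. Two proportional rows in it would give proportional rows in the product. Both marginals are non-trivial, which contradicts primality.

Hence $\mathcal P$ refines $\mathcal P'$, and by symmetry the two partitions are equal. Corresponding factors are marginals on the same coordinates, so the given isomorphism restricts to isomorphisms between them. ∎
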